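# Asynchronous Distributed ADMM for Every Penalty and Every Worker Speed: The Sharp Threshold 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronous ADMM solves every convex problem that has a KKT point, whatever the penalty parameter. Guarantees for its asynchronous master–worker version (AD-ADMM) need either equally fast workers, or smooth costs, a large penalty and a proximal term tuned to the delay. We determine when these restrictions can be dropped for workers that report independently with arbitrary unknown probabilities. Let the workers use penalty $\rho$ and the master use $\beta\rho$. The iterates converge in mean square for all such problems, all $\rho$, all network sizes and all speeds **if and only if $\beta\ge 3/2$**. They then also converge almost surely. For $\beta>3/2$ we prove an $O(1/k)$ rate governed by the average delay, and a linear rate that can beat the synchronous ADMM by a factor of order $\sqrt N$ with $N$ workers. The usual choice $\beta=1$ is safe for equally fast workers, but one straggler can make it diverge almost surely, even with a proximal term.

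## I. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x),\tag{1}$$
where $N\ge2$ and each $f_i:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is convex and is held by one worker of a star network. The costs may be non-smooth and may encode constraints.

The ADMM is attractive for (1) because it converges for every penalty $\rho>0$ [1]. To avoid waiting for slow workers, the AD-ADMM [2]–[4] lets the master proceed with the reports it has. Zhang and Kwok [2] gave an ergodic $O(1/k)$ bound when delays are bounded and all workers are equally likely to report. Chang, Hong, Liao and Wang treated arbitrary bounded delays and $L$-smooth costs, after adding a proximal term of weight $\gamma$ at the master [3]. Their linear rate [4] requires $\rho\ge1+L^2$, with $\rho$ and $\gamma$ growing exponentially in the delay bound. Yet the experiments in [4] succeed with $\rho=0.01$ and $\gamma=0$. This raises the question of whether the AD-ADMM inherits the unconditional convergence of the ADMM when the workers are heterogeneous.

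Other results concern different models or different algorithms. In randomized ADMM [5]–[7], an activated worker reads current information, so nothing is stale. ARock [8], [9] allows stale reads, but its relaxation shrinks with the delay. DEGAS [10] has delay-free parameters, but each worker samples a uniformly random block, and so needs access to every $f_i$. Projective splitting [11], [12] tolerates bounded delays by replacing the master's average with a half-space projection. Multi-timescale PDHG [13] has a rate governed by average update periods, for known periodic schedules. The recent grouped ADMM of [14] is guaranteed to reach a delay-dependent error neighborhood.

We answer the question for memoryless computing times. Our contributions are threefold.

1. With a straggler the answer is no. Multiplying the master's penalty by a universal constant restores unconditional convergence, and the least constant that works in mean square is $3/2$.
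2. We give sublinear and linear rates for every $\rho>0$, with no proximal term and no delay bound.
3. With equally fast workers, the last iterate of the unmodified method converges unconditionally, for any partial barrier.

The analysis uses the stochastic Fejér argument and inverse-probability weights of [5], [7], and combines subgradient inequalities at successive points in the manner of [15]. Unequal step sizes in *synchronous* Douglas–Rachford splitting are studied in [16]. The main new ingredient is Lemma 1, an energy inequality for a worker whose report is one job out of date.

**Synopsis:** Section II describes the algorithm. Section III states the results, Section IV proves them, and Section V concludes. Two lemmas are proved in the appendices.

## II. Asynchronous Distributed ADMM

Give worker $i$ a copy $x_i$ of the variable and a multiplier $\lambda_i$ for the constraint $x_i=x_0$. On receiving $x_0$, a worker with multiplier $\lambda$ computes $\mathcal T_i(x_0,\lambda)=(x^+,\lambda^+)$, where
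$$x^+=\arg\min_x\Big\{f_i(x)+\lambda^Tx+\frac\rho2\|x-x_0\|^2\Big\},\qquad \lambda^+=\lambda+\rho(x^+-x_0).\tag{2}$$
Time is slotted. At time $k$ the master holds a *stored* pair $(x_i^k,\lambda_i^k)$ for each worker, while that worker is computing a *pending* pair $(\tilde x_i^k,\tilde\lambda_i^k)$. The master performs the ADMM update with penalty $\beta\rho$:
$$x_0^k=\frac1N\sum_{i=1}^N\Big(x_i^k+\frac{\lambda_i^k}{\beta\rho}\Big).\tag{3}$$

**Algorithm 1.** Start from pairs with $-\lambda_i^0\in\partial f_i(x_i^0)$, such as any outputs of (2). Compute $x_0^0$ by (3), and let the pending pairs be $\mathcal T_i(x_0^0,\lambda_i^0)$. In slot $k=0,1,\dots$, a possibly empty set $\mathcal A_k$ of workers arrives.

1. For $i\in\mathcal A_k$, the pending pair becomes the stored pair.
2. The master computes $x_0^{k+1}$ by (3) and sends it to the workers in $\mathcal A_k$.
3. For $i\in\mathcal A_k$, the new pending pair is $\mathcal T_i(x_0^{k+1},\lambda_i^{k+1})$.

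All other pairs are unchanged.

For $\beta=1$ this is the AD-ADMM of [3], [4] for (1), with $\gamma=0$ and no forced waiting.

**Assumption 1 (Random arrivals).** The events $\{i\in\mathcal A_k\}$ are independent over $i$ and $k$, with probabilities $p_i\in(0,1]$.

A job of worker $i$ thus lasts $\tau_i=1/p_i$ slots on average, and the delays may be unbounded. The algorithm does not know the $p_i$. Write $\tau_{\max}=\max_i\tau_i$ and $\bar\tau=\frac1N\sum_i\tau_i$.

**Remark 1.** To include a convex regularizer $h$ as in [4], let the master simulate $N$ further workers with cost $h/N$, arrival probability one and a common initial pair. They remain identical, so this costs one proximal evaluation of $h$ per slot.

## III. Convergence Conditions and Rates

**Assumption 2.** Each $f_i$ is proper, closed and convex. The set $\mathcal S$ of KKT points $(x^\star,\lambda_i^\star)_{i=1}^N$, defined by $-\lambda_i^\star\in\partial f_i(x^\star)$ and $\sum_i\lambda_i^\star=0$, is nonempty.

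**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho>0$ and $\beta\ge3/2$. Then $(x_i^k,\lambda_i^k)_i$ converges almost surely and in mean square to a random point of $\mathcal S$, and $x_0^k$ converges likewise to its primal part.*

*The same holds if, in place of Assumption 1, the $\mathcal A_k$ are i.i.d. singletons with $\Pr(\mathcal A_k=\{i\})=p_i>0$.*

The singleton case describes independent exponential job times with arbitrary means and a master that answers each arrival immediately.

To see that $3/2$ cannot be lowered, take the scalar instance
$$f_1(x)=\tfrac L2x^2,\qquad f_i=0\ \text{ and }\ p_i=1\quad(i\ge2).\tag{4}$$

**Theorem 2.** *Consider (4) under Assumption 1, with any $\rho>0$.*

*(a) For each $\beta\in(0,3/2)$ there are $N$, $L$, $p_1$ and an initial point such that*
$$\limsup_{k}\ \big(\mathbb E[|x_0^k|^2+|x_1^k|^2]\big)^{1/k}>1.$$

*(b) Let $\beta=1$, and allow the proximal update of [3], [4],*
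$$x_0^{k+1}=\frac{\gamma x_0^k+\sum_i(\rho x_i^{k+1}+\lambda_i^{k+1})}{\gamma+N\rho},\qquad\gamma\ge0.$$
*There is an absolute constant $C_0$ such that, if $N+\gamma/\rho\ge C_0$, $L/\rho\ge C_0$, $p_1=\rho/(\gamma+N\rho)$ and $x_1^0\ne0$, then $\limsup_k(|x_0^k|+|x_1^k|)^{1/k}>1$ almost surely.*

Hence no fixed pair $(\rho,\gamma)$ makes the original AD-ADMM safe.

We turn to rates. Fix a KKT point, let $F^\star$ be the optimal value, and set
$$\mathcal E^k=\sum_i\tau_i\Big(\rho\|x_i^k-x^\star\|^2+\frac1\rho\|\lambda_i^k-\lambda_i^\star\|^2\Big),\qquad \Delta=\mathcal E^0+\rho N\bar\tau\|x_0^0-x^\star\|^2.$$

**Assumption 3.** Each $f_i$ is strongly convex with modulus $\sigma^2$ and has an $L$-Lipschitz gradient.

**Assumption 4.** For every $R$ there is $c_R$ such that, for all $x_0$ and all tuples $(x_i,\lambda_i)_i$ of norm at most $R$ with $-\lambda_i\in\partial f_i(x_i)$,
$$\operatorname{dist}^2\big((x_i,\lambda_i)_i,\mathcal S\big)\le c_R\Big(\sum_i\|x_i-x_0\|^2+\Big\|\sum_i\lambda_i\Big\|^2\Big).$$

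By Robinson's theorem on polyhedral multifunctions [17], Assumption 4 holds for piecewise linear-quadratic costs, including LASSO, SVM and linear programs. By Hoffman's bound, it also holds for the smooth composite costs of [4, Assumption 4].

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\rho>0$ and $\beta>3/2$. There is a constant $C$, depending only on $\beta$, for which the following hold.*

*(a) The averages $\bar x_i=\frac1K\sum_{k=1}^Kx_i^k$ satisfy*
$$\sum_i\frac\rho{\tau_i}\mathbb E\|\bar x_i-\bar x_0\|^2\le\frac{C\Delta}{K^2},\qquad \mathbb E\Big|\sum_if_i(\bar x_i)-F^\star\Big|\le\frac CK\Big(\Delta+\sum_i\frac{\tau_i}{\rho}\|\lambda_i^\star\|^2\Big).$$

*(b) Under Assumption 3,*
$$\mathbb E\,\mathcal E^k\le C\Delta\,e^{-k/(CT)},\qquad T=\tau_{\max}\Big(1+\frac L\rho\Big)+\bar\tau\frac\rho{\sigma^2}.\tag{5}$$
*This remains true when a closed convex regularizer is added as in Remark 1 and its copies are given equal optimal multipliers.*

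*(c) Under Assumption 4, the iterates converge R-linearly almost surely.*

The best $\rho$ in (5) gives $T=O\big(\tau_{\max}+\sqrt{\bar\tau\tau_{\max}L/\sigma^2}\big)$. A synchronous round takes at least $\tau_{\max}$ slots on average, and the worst case requires order $\sqrt{L/\sigma^2}$ rounds per constant-factor error reduction [18]. With $\tau_1\ge N$, all other $\tau_i=1$, and $L/\sigma^2\ge N$, asynchrony therefore gains a factor of order $\sqrt N$.

Finally, the unmodified method is safe when the workers are statistically alike.

**Theorem 4.** *Let Assumption 2 hold, and let $\rho>0$ and $\beta=1$. Suppose the $\mathcal A_k$ are i.i.d., with $\Pr(i\in\mathcal A_k)=p>0$ and $\Pr(i,j\in\mathcal A_k)=p\pi$ for all $i\ne j$. Then the conclusion of Theorem 1 holds. Under Assumption 3, (5) holds with $\tau_i=1/p$ and an absolute constant $C$.*

This covers i.i.d. exponential job times with a master that waits for any fixed number of arrivals. Compared with [2], it gives last-iterate and linear convergence and needs no delay bound.

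## IV. Proofs of Theorems

### A. Preliminaries and Key Lemmas

Put $\alpha=1/N$ and $\theta=1/\beta$. Given a KKT point, define
$$z=x_0-x^\star,\qquad u_i=x_i-x^\star,\qquad g_i=\frac{\lambda_i^\star-\lambda_i}\rho,$$
$$\phi_i(u)=\frac{f_i(x^\star+u)-f_i(x^\star)+\langle\lambda_i^\star,u\rangle}\rho.$$
Also write $\omega_i=(u_i,g_i)$, $r_i=u_i-\theta g_i$ and $y_i=z-u_i$. Tildes mark pending quantities, and $\mathbb E_k$ conditions on $\mathcal A_0,\dots,\mathcal A_{k-1}$.

The function $\phi_i$ and its conjugate $\phi_i^*$ are nonnegative. Every stored or pending pair satisfies $g\in\partial\phi_i(u)$, and so
$$\phi_i(u)+\phi_i^*(g)=\langle u,g\rangle.\tag{6}$$
The updates become
$$\sum_i(z^k-r_i^k)=0,\qquad \tilde u_i^{k+1}+\tilde g_i^{k+1}=z^{k+1}+g_i^{k+1}\quad(i\in\mathcal A_k).\tag{7}$$
For $i\in\mathcal A_k$, monotonicity of $\partial\phi_i$ then gives
$$\|\tilde\omega_i^{k+1}\|\le\|z^{k+1}+g_i^{k+1}\|,\qquad\|\tilde\omega_i^{k+1}-\omega_i^{k+1}\|\le\|y_i^{k+1}\|.\tag{8}$$
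The same bounds hold for all $i$ at time $0$.

For $\beta\ge3/2$, let
$$a=1-2\alpha,\qquad\varepsilon=\min\{1,\,2\beta-3+3\alpha\}>0,\qquad\kappa=a+\alpha\theta a+(\beta-2)_+.$$
In the next lemma, subscripts count successive outputs of a single worker with function $\phi$.

**Lemma 1.** *Let $\beta\ge3/2$, $g_j\in\partial\phi(u_j)$ and $r_j=u_j-\theta g_j$ for $j=0,1,2$. Put $P(u)=\beta\|u\|^2+2\phi(u)$, $Q(g)=\|g\|^2+2\beta\phi^*(g)$, and*
$$W_j=P(u_j)+Q(g_j),$$
$$U_j=(1-\alpha)P(u_{j-1})+\alpha\theta Q(g_{j-1})+\tfrac32\alpha\beta\|u_j-u_{j-1}\|^2+(\kappa+\tfrac\varepsilon2)\|g_j-g_{j-1}\|^2.$$
*Let $z_1=u_2+g_2-g_1$, $z_0=z_1-\alpha(r_1-r_0)$ and $S_j=2\beta\langle z_j,z_j-r_j\rangle$. Then*
$$S_1\ge W_2-W_1+2\langle u_1,g_1\rangle+\|z_1-u_1\|^2,\tag{9}$$
$$S_0\ge W_2-W_1+U_2-U_1+2\langle u_0,g_0\rangle+\frac\varepsilon{24}\|z_0-u_0\|^2+\frac{\varepsilon\alpha}3\|\omega_1-\omega_0\|^2.\tag{10}$$

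**Proof:** See Appendix A. ∎

Let $W_i^k$ and $U_i^k$ denote $W_1$ and $U_1$ evaluated with worker $i$'s stored pair as pair $0$ and its pending pair as pair $1$. Define
$$V^k=\sum_i\tau_i\big[W_i^k+(1-p_i)U_i^k\big],$$
$$D^k=\sum_i\Big[2\langle u_i^k,g_i^k\rangle+\frac\varepsilon{24}\|y_i^k\|^2\Big],\qquad G^k=\sum_i(1-p_i)\|\tilde\omega_i^k-\omega_i^k\|^2.$$
We have $V^k\ge\sum_i\|\tilde\omega_i^k\|^2$. By (6) and $\|g\|^2\le2\|\tilde g\|^2+2\|\tilde g-g\|^2$,
$$C^{-1}V^k\le\sum_i\tau_i\big[\|\tilde\omega_i^k\|^2+(1-p_i)\|\omega_i^k\|^2\big]\le CV^k,\tag{11}$$
where $C$ depends only on $\beta$ and a lower bound for $\varepsilon$.

**Lemma 2.** *Under Assumptions 1 and 2, with $\beta\ge3/2$,*
$$\mathbb E_k[V^{k+1}+D^{k+1}]+\tfrac{\varepsilon\alpha}3G^k\le V^k.\tag{12}$$

**Proof:** Fix $i$, and condition on the past and on $\mathcal A_k\setminus\{i\}$. This determines the stored pair, the pending pair, and the new pending pair that an arrival of $i$ would produce. Apply Lemma 1 to these three pairs.

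By (7), $z^{k+1}=z_1$ if $i$ arrives, and $z^{k+1}=z_0$ otherwise. By independence, $2\beta\langle z^{k+1},z^{k+1}-r_i^{k+1}\rangle$ has conditional mean $p_iS_1+(1-p_i)S_0$. Since $\tau_ip_i=1$, the $i$th term of $V$ has mean increment $W_2-W_1+(1-p_i)(U_2-U_1)$.

Combine (9) and (10) with weights $p_i$ and $1-p_i$, apply $\mathbb E_k$, and sum over $i$. The left sides sum to zero by (7), which gives (12). ∎

Let $\Omega^k=(\omega_i^k,\tilde\omega_i^k)_i$. Call $V^k$ *admissible* if it is a quadratic form in $\Omega^k$ plus a linear combination of the values of $\phi_i,\phi_i^*$ at the stored and pending pairs, and $V^k\ge\sum_i\|\tilde\omega_i^k\|^2$. The coefficients must be deterministic and independent of $k$ and of the KKT point.

**Lemma 3.** *Let Assumption 2 hold and $\beta>0$. Suppose that an admissible $V^k$ is a supermartingale for each KKT point, and that*
$$\sum_k\sum_i\mathbb E\big[\|y_i^k\|^2+\|\tilde\omega_i^k-\omega_i^k\|^2\big]<\infty.\tag{13}$$
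*Then the conclusion of Theorem 1 holds.*

**Proof:** See Appendix B. ∎

### B. Proof of Theorem 1

Summing (12) gives $\sum_k\mathbb E[D^k+G^k]<\infty$. This yields all terms of (13) except the gaps $\|\tilde\omega_i^k-\omega_i^k\|$ with $p_i=1$. Those are at most $\|y_i^k\|$ by (8), so Lemma 3 applies.

For singleton arrivals, use $V^k=\sum_i\tau_i(W_i^k+U_i^k)$. Here $z_0=z^k$ for every worker, so the quantities $S_0$ sum to zero over $i$. Inequality (10) then gives both the supermartingale property and (13). ∎

### C. Proof of Theorem 2

By scaling, take $\rho=1$. In part (b), let $\alpha=1/(N+\gamma)$. Workers $i\ge2$ have zero multipliers and return what they receive. With $r=(1-\theta L)x_1$, it follows that
$$z^{k+1}=(1-\alpha)z^k+\alpha r^{k+1}.$$

Let $k_0=0$, and let $k_m$ be the time just after the $m$th arrival of worker 1. The lengths $J=k_{m+1}-k_m$ are i.i.d. geometric. From $k_m$ to $k_{m+1}$, the vector $\xi=(z,r)$ is mapped to $\xi'=(z',r')$, where
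$$r'=\frac{Lr+(1-\theta L)z}{1+L},\qquad z'=z+t(r-z)+\alpha(r'-r),\qquad t=1-(1-\alpha)^J.\tag{14}$$
Take $p_1=\nu\alpha$ with $\nu>0$ fixed, and let $\alpha\to0$ and $L\to\infty$. The matrix of (14) converges, uniformly in $t\in[0,1]$, to
$$M(t)=\begin{pmatrix}1-t&t\\-\theta&1\end{pmatrix}.$$
The law of $t$ tends to that of $1-e^{-Y}$, with $Y$ exponential of rate $\nu$. In this limit, $\mathbb Et=\frac1{\nu+1}$ and $\mathbb Et^2=\frac2{(\nu+1)(\nu+2)}$.

*(a)* Define
$$\Psi(\xi)=\big[\theta(\nu+1)+\tfrac12(2-\theta)(1-\theta)\big]z^2-(2-\theta)zr+r^2.$$
Put $y=r-z$. In the limit system, the mean increments of $z^2$, $zr$ and $r^2$ are, respectively,
$$2zy\,\mathbb Et+y^2\,\mathbb Et^2,\qquad-\theta z^2+\big(y^2+(1-\theta)zy\big)\mathbb Et,\qquad-2\theta zy-\theta(2-\theta)z^2.$$
Therefore
$$\mathbb E\Psi(\xi')-\Psi(\xi)=\frac{(3\theta-2)\nu+\theta^2+\theta-2}{(\nu+1)(\nu+2)}\,y^2.$$
Since $\theta>2/3$, we can fix $\nu$ so that this coefficient is positive.

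On the line $y=0$, the increment of $y^2$ is $\theta^2z^2$. Hence, for small $\eta>0$, the mean increment of $\Psi_\eta=\Psi+\eta y^2$ is a positive definite form. This persists for (14) when $N$ and $L$ are large. Fix such values. By dominated convergence, some $\zeta\in(0,1)$ satisfies $\mathbb E[\zeta^J\Psi_\eta(\xi')]\ge\Psi_\eta(\xi)$ for all $\xi$.

Choose the initial pairs so that $\xi^0=(0,1)$. Then $\mathbb E[\zeta^{k_m}\Psi_\eta(\xi^{k_m})]\ge1$ for every $m$. Thus $\sum_k\zeta^k\mathbb E\|\xi^k\|^2=\infty$, which proves (a).

*(b)* We use two facts about i.i.d. products of invertible $2\times2$ matrices with a compactly supported law.

- If the determinants equal one, and the support generates an unbounded group preserving no nonempty finite set of lines, then the top Lyapunov exponent is positive [19].
- If the support has no common invariant line, then each fixed nonzero vector grows almost surely at the top exponent. The exponent is also continuous at that law under weak convergence within a fixed compact subset of $GL_2(\mathbb R)$ [20].

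Now $\theta=\nu=1$, so $\det M(t)=1$. For $t\ne t'$,
$$M(t)M(t')^{-1}=\begin{pmatrix}1&t-t'\\0&1\end{pmatrix}.$$
The powers of this matrix are unbounded, and only the line through $(1,0)$ has a finite orbit under them. No $M(t)$ preserves that line. The limit exponent is therefore positive. By continuity, so is the exponent of (14) for small $\alpha$ and large $L$.

A line preserved by (14) for two values of $t$ is invariant under $(z,r)\mapsto(r-z,0)$, so it is spanned by $(1,0)$ or $(1,1)$. The matrix $M(t)$ sends these vectors to $(1-t,-1)$ and $(1,0)$. So neither line is preserved by (14) near the limit. Hence $\|\xi^{k_m}\|$ grows exponentially in $m$ almost surely. Since $k_m/m\to\tau_1$, (b) follows. ∎

### D. Proof of Theorem 3

Here $\varepsilon\ge\min\{1,2\beta-3\}$. Also, (8) and (11) give $\rho V^0\le C\Delta$.

*(a)* Let
$$\ell_i=\tilde u_i+\tilde g_i+(1-p_i)\big((1-\alpha)u_i+\alpha\theta g_i\big),$$
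so that $\sum_i\tau_i\|\ell_i^k\|^2\le CV^k$. Condition as in Lemma 2. An arrival of $i$ changes $\ell_i$ by
$$p_i(z_1-u_1)+(1-p_i)(z_0-u_0),$$
which is the conditional mean of $y_i^{k+1}$. Hence $y_i^{k+1}-\tau_i(\ell_i^{k+1}-\ell_i^k)$ is a martingale difference, with second moment at most $4\tau_i\mathbb E\|y_i^{k+1}\|^2$. Orthogonality and (12) give
$$\sum_i\frac1{\tau_i}\mathbb E\Big\|\sum_{k=1}^Ky_i^k\Big\|^2\le8\sum_{k=1}^K\sum_i\mathbb E\|y_i^k\|^2+2\sum_i\tau_i\mathbb E\|\ell_i^K-\ell_i^0\|^2\le CV^0.$$
This is the first bound. For the second, write
$$\sum_if_i(\bar x_i)-F^\star=\rho\sum_i\phi_i(\bar x_i-x^\star)-\sum_i\langle\lambda_i^\star,\bar x_i-\bar x_0\rangle.$$
The first term on the right is nonnegative, and its mean is at most $\rho V^0/(2K)$ by convexity, (6) and (12). The second is controlled by Cauchy–Schwarz and the first bound.

*(b)* Assumption 3 gives
$$\langle u_i,g_i\rangle\ge\max\Big\{\frac{\sigma^2}\rho\|u_i\|^2,\ \frac\rho L\|g_i\|^2\Big\}.$$
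Moreover,
$$\sum_i\tau_i\|u_i\|^2\le2\tau_{\max}\sum_i\|y_i\|^2+2\bar\tau N\|z\|^2\le6\tau_{\max}\sum_i\|y_i\|^2+4\bar\tau\sum_i\|u_i\|^2.$$
Together these imply
$$\sum_i\tau_i\|\omega_i^k\|^2\le CT\,D^k.\tag{15}$$
In particular, $\sum_k\mathbb E\|\omega_i^k\|^2<\infty$. Summing the identity
$$\mathbb E\|\omega_i^{l+1}\|^2=p_i\mathbb E\|\tilde\omega_i^l\|^2+(1-p_i)\mathbb E\|\omega_i^l\|^2\tag{16}$$
over $l>k$ shows that $\sum_{l>k}\mathbb E\|\tilde\omega_i^l\|^2\le\sum_{l>k}\mathbb E\|\omega_i^l\|^2$. By (11), (15) and (12),
$$m\,\mathbb EV^{k+m}\le\sum_{l>k}\mathbb EV^l\le CT\sum_{l>k}\mathbb ED^l\le CT\,\mathbb EV^k.$$
So $\mathbb EV^k$ halves every $\lceil2CT\rceil$ slots. Finally, (11) and (16) give $\mathbb E\mathcal E^{k+1}\le C\rho\,\mathbb EV^k$, which proves (5).

With a regularizer, only (15) needs checking. Bound $N\|z\|^2$ by $2\sum_{i\le N}(\|u_i\|^2+\|y_i\|^2)$, using the $N$ real workers. The copies share one vector $g$, and (7) gives
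$$N\|g\|^2\le2\sum_{i\le N}\|g_i\|^2+4\beta^2\sum_{i\le2N}\|y_i\|^2.$$
Thus (15) persists.

*(c)* In this part, constants may depend on the instance. Let $V_\star^k$ be the infimum of $V^k$ over the KKT points. Inequality (12) holds for every KKT point on each history, and $y_i^k$ and $G^k$ do not depend on that point. Hence
$$\mathbb E_kV_\star^{k+1}\le V_\star^k-c\Big(\mathbb E_k\sum_i\|y_i^{k+1}\|^2+G^k\Big).\tag{17}$$

Let $B_k$ be the event that the pending tuple has norm at most $R$ at all times up to $k$. All workers arrive together with probability $\prod_ip_i>0$, and $\sum_i\lambda_i^{k+1}=\beta\rho\sum_iy_i^{k+1}$. On $B_k$, Assumption 4 therefore bounds the squared distance from the pending tuple to $\mathcal S$ by a multiple of $\mathbb E_k\sum_i\|y_i^{k+1}\|^2$.

By (11), the bracket in (17) is then at least a positive multiple of $V_\star^k$. So $\mathbb E[1_{B_k}V_\star^k]$ decays geometrically, and by (17) so does $\mathbb E[1_{B_k}\sum_i\|y_i^{k+1}\|^2]$.

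The iterates are almost surely bounded. Applying Borel–Cantelli for each integer $R$ shows that $y_i^k\to0$ R-linearly almost surely. By (8), the pending pairs converge R-linearly. So do the stored pairs, because almost surely every worker arrives during $[k/2,k)$ for all large $k$. ∎

### E. Proof of Theorem 4

Drop the time index and mark the next values by $+$. Set
$$s_i=\tilde u_i+\tilde g_i,\qquad b_i=s_i-u_i-g_i,\qquad\delta_i=\tilde r_i-r_i,\qquad\eta=z^+-z=\alpha\sum_{i\in\mathcal A}\delta_i.$$
Monotonicity gives $\|\delta_i\|\le\|\tilde\omega_i-\omega_i\|\le\|b_i\|$. For $i\in\mathcal A$ we have $s_i^+=z^++\tilde g_i$ and $b_i^+=s_i^+-s_i=z^+-\tilde u_i$. Thus
$$\|s_i^+\|^2-\|s_i\|^2+\|b_i^+\|^2+2\langle\tilde u_i,\tilde g_i\rangle=2\langle z^+,z^+-\tilde r_i\rangle.$$
The right sides, summed over $\mathcal A$, equal
$$X=2\Big\langle z+\eta,\sum_{i\in\mathcal A}(z-r_i)\Big\rangle-2(N-|\mathcal A|)\langle z+\eta,\eta\rangle.$$
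By (7) and the assumed arrival probabilities,
$$\mathbb E_k\sum_{i\in\mathcal A}(z-r_i)=0,\qquad\mathbb E_k[(N-|\mathcal A|)\eta]=(N-1)(1-\pi)\mathbb E_k\eta,$$
$$\mathbb E_k\Big\langle\eta,\sum_{i\in\mathcal A}(z-r_i)\Big\rangle=\alpha p(1-\pi)\sum_i\langle\delta_i,z-r_i\rangle.$$
Using $\mathbb E_k\eta=\alpha p\sum_i\delta_i$ and dropping $-2(N-|\mathcal A|)\|\eta\|^2$, we get
$$\mathbb E_kX\le-2(1-\pi)\Big[(N-2)\langle z,\mathbb E_k\eta\rangle+\alpha p\sum_i\langle\delta_i,r_i\rangle\Big].$$

Let $H=(1-\pi)\big[(N-2)\|z\|^2+\alpha\sum_i\|r_i\|^2\big]$. Since $\mathbb E_k\|\eta\|^2\le\alpha p(\pi+\alpha)\sum_i\|\delta_i\|^2$,
$$\mathbb E_k[X+H^+-H]\le p(1-\pi)\big[(1-2\alpha)(\pi+\alpha)+\alpha\big]\sum_i\|\delta_i\|^2\le\tfrac34p\sum_i\|b_i\|^2.$$
The admissible function $V=H+\sum_i(\|s_i\|^2+\frac78\|b_i\|^2)$ therefore satisfies
$$\mathbb E_kV^+\le V-\tfrac18\mathbb E_k\sum_{i\in\mathcal A}\|b_i^+\|^2-p\sum_i\big(\tfrac18\|b_i\|^2+2\langle\tilde u_i,\tilde g_i\rangle\big).\tag{18}$$
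On the event $i\in\mathcal A$, which has conditional probability $p$, we have $y_i=b_i^++(\tilde u_i-u_i)-\eta$. Hence (18) implies (13), and Lemma 3 applies.

Finally, $V$ is comparable to $\sum_i(\|\tilde\omega_i\|^2+\|b_i\|^2)$ up to absolute constants. Under Assumption 3, (18) contracts $\mathbb EV$ by the factor $1-cp/(1+L/\rho+\rho/\sigma^2)$ with an absolute $c>0$. This gives (5). ∎

## V. Conclusions

Under independent memoryless arrivals, the AD-ADMM converges unconditionally in mean square exactly when the master's penalty is at least $3/2$ times the workers' penalty. Halving the multipliers in the master's average ($\beta=2$) thus removes the need for smoothness, a large penalty, a proximal term and a delay bound.

Two questions remain open here. Our convergence proofs use memorylessness and do not cover general job-time laws. Also, for $1<\beta<3/2$ we prove divergence in mean square but do not decide almost sure convergence.

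## Appendix A: Proof of Lemma 1

Write $q=u_1-u_0$, $q'=u_2-u_1$, $v=q+q'$, $e=g_1-g_0$ and $d=g_2-g_1$. We use the Fenchel–Young inequality
$$\langle u_j,g_l\rangle\le\phi(u_j)+\phi^*(g_l),\quad\text{with equality if }j=l.\tag{A.1}$$

Expanding $S_1=2\langle u_2+d,\ \beta(q'+d)+g_1\rangle$ gives
$$\begin{aligned}S_1={}&\beta(\|u_2\|^2-\|u_1\|^2)+\|g_2\|^2-\|g_1\|^2+\beta\|q'+d\|^2+(\beta-1)\|d\|^2\\&+2\beta\langle u_2,g_2\rangle-(2\beta-2)\langle u_2,g_1\rangle.\end{aligned}$$
By (A.1), the second line is at least
$$2(\phi(u_2)-\phi(u_1))+2\beta(\phi^*(g_2)-\phi^*(g_1))+2\langle u_1,g_1\rangle.$$
Since $z_1-u_1=q'+d$, this proves (9).

Next,
$$S_0=2\big\langle(u_2-\alpha q)+(d+\alpha\theta e),\ \beta(v-\alpha q)+(\beta d+\alpha e+g_0)\big\rangle.$$
The terms involving only the $u_j$ sum to
$$\beta\big[\|u_2\|^2-\alpha\|u_1\|^2-(1-\alpha)\|u_0\|^2\big]+\beta\big[a\|v\|^2+2\alpha\|q'\|^2-\alpha a\|q\|^2\big].$$
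The terms involving only the $g_j$ sum to
$$\|g_2\|^2-\|g_1\|^2+\alpha\theta(\|g_1\|^2-\|g_0\|^2)+(2\beta-1)\|d\|^2-2a\langle d,e\rangle-\alpha\theta a\|e\|^2.$$
The mixed terms sum to $\frac43a\beta\langle v,d-e\rangle+\sum_{j,l=0}^2\Gamma_{jl}\langle u_j,g_l\rangle$, where
$$\Gamma=\begin{pmatrix}2\alpha(1+a)+\frac43a\beta&-2a(\alpha+\frac\beta3)&-\frac23a\beta\\-2\alpha a&4\alpha(\beta-\alpha)&-4\alpha\beta\\a(2-\frac43\beta)&-4(\beta-\alpha)+\frac83a\beta&4\beta-\frac43a\beta\end{pmatrix}.$$
For $\beta\ge3/2$ and $\alpha\le1/2$, the off-diagonal entries are nonpositive. The row sums are $(2\alpha,-2\alpha,2)$, and the column sums are $(2-2\alpha,\,2\alpha-2\beta,\,2\beta)$. By (A.1),
$$\begin{aligned}\sum_{j,l}\Gamma_{jl}\langle u_j,g_l\rangle\ge{}&2\alpha\phi(u_0)-2\alpha\phi(u_1)+2\phi(u_2)\\&+(2-2\alpha)\phi^*(g_0)+(2\alpha-2\beta)\phi^*(g_1)+2\beta\phi^*(g_2).\end{aligned}$$
Collecting terms,
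$$S_0\ge W_2-W_1+(1-\alpha)\big(P(u_1)-P(u_0)\big)+\alpha\theta\big(Q(g_1)-Q(g_0)\big)+2\langle u_0,g_0\rangle+\mathcal R,$$
where
$$\begin{aligned}\mathcal R={}&a\beta\big[\|v\|^2+\tfrac43\langle v,d-e\rangle\big]+\alpha\beta(2\|q'\|^2-a\|q\|^2)\\&+(2\beta-1)\|d\|^2-2a\langle d,e\rangle-\alpha\theta a\|e\|^2.\end{aligned}$$

Since $\frac12\|\frac43v+d-e\|^2\ge0$, the square bracket is at least $\frac19\|v\|^2-\frac12\|d-e\|^2$. Also,
$$-2a\langle d,e\rangle-\tfrac{a\beta}2\|d-e\|^2\ge-\big(a+(\beta-2)_+\big)(\|d\|^2+\|e\|^2),$$
and $2\beta-1-a-(\beta-2)_+\ge\kappa+\varepsilon$. Therefore
$$\begin{aligned}\mathcal R\ge{}&\tfrac32\alpha\beta(\|q'\|^2-\|q\|^2)+(\kappa+\tfrac\varepsilon2)(\|d\|^2-\|e\|^2)\\&+\tfrac{a\beta}9\|v\|^2+\tfrac{\alpha\beta}2(\|q\|^2+\|q'\|^2)+\tfrac\varepsilon2(\|d\|^2+\|e\|^2).\end{aligned}\tag{A.2}$$
The first line of (A.2) completes $U_2-U_1$. Finally, $z_0-u_0=av+\alpha q+2\alpha q'+d+\alpha\theta e$, so Cauchy–Schwarz gives
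$$\|z_0-u_0\|^2\le4\big(a\|v\|^2+\alpha\|q\|^2+\alpha\|q'\|^2+\|d\|^2+\|e\|^2\big).$$
The second line of (A.2) is thus at least $\frac\varepsilon{24}\|z_0-u_0\|^2+\frac{\varepsilon\alpha}3(\|q\|^2+\|e\|^2)$. This proves (10). ∎

## Appendix B: Proof of Lemma 3

*Almost sure convergence.* Write $V^k(w)$ for the function centered at $w\in\mathcal S$. By the definition of $\phi_i$ and (6),
$$V^k(w)-V^k(w')=c(w,w')+\langle\chi^k,w-w'\rangle,$$
where $c$ does not depend on $k$, and $\chi^k$ does not depend on $w,w'$. Apply the supermartingale convergence theorem at finitely many points of $\mathcal S$ whose affine hull contains $\mathcal S$. On one event of probability one, $V^k(w)$ then converges for all $w\in\mathcal S$, and the summands inside the expectation in (13) tend to zero.

On this event the iterates are bounded, $x_i^k-x_0^k\to0$, and $\sum_i\lambda_i^k=\beta\rho\sum_iy_i^k\to0$. Subdifferentials have closed graphs, so any cluster point $\bar w$ lies in $\mathcal S$. By (6), $V^k(\bar w)\to0$ along a subsequence, and hence along the whole sequence. The pending pairs, and with them the stored pairs, converge to $\bar w$.

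*Mean-square convergence.* Fix a KKT point, and allow $C$ to depend on the instance. By (8), $\|\Omega^{k+1}\|\le C\|\Omega^k\|$. The subgradient inequalities for $\phi_i$ and $\phi_i^*$ then give
$$|V^{k+1}-V^k|\le C\|\Omega^k\|\,\|\Omega^{k+1}-\Omega^k\|.$$
An arrival moves the stored pair by the old gap $\tilde\omega_i-\omega_i$ and the pending pair by the new gap. So (13) implies $\sum_k\mathbb E\|\Omega^{k+1}-\Omega^k\|^2<\infty$.

Let $R_K=\max_{k\le K}\|\Omega^k\|$, which takes finitely many values. Each stored pair is initial or was pending earlier, so $R_K^2\le C+C\max_{k\le K}V^k$. The Doob decomposition gives $V^k\le V^0+M_k$, where $M$ is a martingale with $M_0=0$. We use the Burkholder–Gundy inequality [21],
$$\mathbb E\max_{k\le K}|M_k|\le C\,\mathbb E\Big(\sum_{k<K}\mathbb E_k|M_{k+1}-M_k|^2\Big)^{1/2}.$$
Together with Cauchy–Schwarz, it yields $\mathbb ER_K^2\le C+C(\mathbb ER_K^2)^{1/2}$, uniformly in $K$. Thus $\sup_k\|\Omega^k\|^2$ is integrable, and dominated convergence completes the proof. ∎
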